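# COVERAGE FALLS SHORT: A SQUARE-ROOT LAW FOR ASSIGNABLE SUPPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hyperedge predictor can measure a candidate's support by matching its members to past hyperedges, or it can pool features stored at those members. We determine how well monotone pooling can imitate matching. For matching ranks capped at $R$, the best coverage function has worst-case multiplicative error $\Theta(\sqrt{R/\log R})$, even when its features are chosen with full knowledge of the hypergraph. Depth does not change the exponent. For every $\varepsilon>0$, there are hypergraphs of size polynomial in $R$ on which every deep submodular function, of any width and depth, errs by a factor $R^{1/2-\varepsilon}$. In terms of the number $n$ of members, we prove that factor $O(n^{1/4})$ is always attainable. It suffices for each member to choose one hyperedge at random, independently of the candidate. This improves the $O(\sqrt n)$ guarantee for oblivious client–server assignment, and it lies below the cube-root lower bound for general submodular functions.

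## 1 INTRODUCTION

A proposed group usually has a history: its authors have written earlier papers, or its ingredients have appeared in earlier products. Hyperedge prediction turns that history into a score. A common design computes one embedding per node and pools the embeddings of the candidate's members (Zaheer et al., 2017; Yadati et al., 2020). CapacityDegree (Anonymous, 2027) adds a matching query, which counts how many members can be assigned distinct historical hyperedges.

The right assignment depends on the whole candidate. For example, let 100 members lie in the same ten hyperedges, and let each lie in one further hyperedge that the other 99 avoid. All 100 can be assigned. If each member splits one unit evenly over its eleven hyperedges, and each hyperedge accepts one unit, only about 19 units are accepted. Learned weights would repair this instance. They are harder to choose when each of a member's hyperedges is the useful one for some other candidate.

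Anonymous (2027) separates matching responses from one prescribed set of coverage features. Its experiments, however, place a parameter-matched coverage control within 0.1 average-precision points of the full model. This raises the question of whether matching is needed at all, or whether suitably learned coverage features can always reproduce it.

We answer this question for monotone pooling with no limit on the encoder, the number of features, or the training procedure. The optimal error of coverage on ranks capped at $R$ is $\Theta(\sqrt{R/\log R})$. Arbitrarily deep concave networks face the same exponent, already on hypergraphs of polynomial size. We also bound the advantage of matching in terms of the number $n$ of members. An entropy inequality shows that a fixed randomized assignment recovers every matching rank within $9n^{1/4}$.

## 2 RELATED WORK

**Set readouts.** Deep submodular functions alternate nonnegative linear maps with concave activations (Dolhansky & Bilmes, 2016). Bilmes & Bai (2017) show that this class grows strictly with depth, contains laminar matroid ranks, and omits the cycle matroid of $K_4$. Those results concern exact representation. We prove polynomial inapproximability, and our targets are matching ranks, that is, ranks of transversal matroids (Edmonds & Fulkerson, 1965).

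**Approximation by coverage.** Devanur et al. (2013) prove that coverage approximates budgeted additive functions within the tight factor $\mathrm e/(\mathrm e-1)$. Their lower bound uses uniform matroids, which are transversal. For general monotone submodular functions, they derive bounds $O(\sqrt n\log n)$ and $\Omega(n^{1/3}/\log^2n)$, building on Goemans et al. (2009) and Balcan & Harvey (2011). That lower bound rests on the absence of short descriptions. It does not apply to matching ranks, each of which is described by a bipartite graph of polynomial size.

**Oblivious assignment.** Awerbuch et al. (2005) study clients that choose servers without knowing which other clients are active. This is the closest earlier work. They obtain the tight ratio $\Theta(\sqrt R)$ in terms of the optimal throughput $R$, hence $O(\sqrt n)$, and a polynomial lower bound with exponent about $0.103$ in the graph size. Our hard instances share their idea of hiding each client's useful neighbor. A coverage feature can be any set of members, unrelated to the servers, so our lower bounds need a further argument.

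**Tools.** The closure of coverage functions under Bernstein functions is classical (Berg et al., 1984). Our use of series conductances on a tree follows the link between conductance and percolation in Lyons (1992). The polynomial-size construction uses set designs as in Nisan & Wigderson (1994). The entropy argument uses conditionally independent copies, the device behind the inequality of Zhang & Yeung (1998).

## 3 SUPPORT READOUTS

### 3.1 Support systems

A *support system* consists of a set $V$ of $n$ members, a finite set of resources, and a set $N(u)$ of resources for each member $u$. Write $N(U)=\bigcup_{u\in U}N(u)$. Let $\nu(U)$ be the size of a maximum matching from $U\subseteq V$ to the resources. The *rank* of the system is $\nu(V)$. For an integer cap $R\ge1$, the target is

$$f(U)=\min\{R,\nu(U)\}. \tag{1}$$

In CapacityDegree, the resources are the historical hyperedges through a root, and the cap is the root's support level.

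Every system with $R\ge3$ resources and rank $R$ occurs in this way. Turn each resource into a hyperedge containing its members, the root, and a private marker. Then add all binary edges on $V$. Under the recursion of Anonymous (2027), members have level at least $n-1\ge R-1$, the root has level $R$, and the markers are ineligible. All our lower bounds for coverage and concave networks use such systems.

### 3.2 Three readout classes

An *assignment readout* gives each nonisolated member a probability distribution $p_u$ on $N(u)$. Members choose independently, and the score is the expected number of distinct choices:

$$g_p(U)=\sum_e\Big(1-\prod_{u\in U}(1-p_u(e))\Big)\le\nu(U). \tag{2}$$

A *coverage readout* has the form

$$g(U)=\sum_{T\subseteq V}\lambda_T\,\mathbf 1[U\cap T\ne\varnothing],\qquad\lambda_T\ge0. \tag{3}$$

Equivalently, it applies a nonnegative linear head to max-pooled nonnegative embeddings. To see this, decompose each embedding coordinate into its level sets.

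A *concave network*, or monotone deep submodular function, is built from the indicators $\mathbf 1[u\in U]$ by finitely many operations of two kinds. One is a nonnegative linear combination. The other is composition with a nondecreasing concave map $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$.

Each class contains the preceding one. All parameters may depend arbitrarily on the support system, but not on $U$.

### 3.3 Distortion

A readout $g$ achieves *distortion* $\gamma$ if

$$f(U)/\gamma\le g(U)\le f(U)\qquad\text{for every }U\subseteq V. \tag{4}$$

Raw capped coverage $\min\{R,|N(U)|\}$ can have distortion $R$ even after rescaling, because one member may touch one resource while another touches $R$.

## 4 STRUCTURAL PROPERTIES

We first determine the optimal distortion in terms of the cap. We then allow depth, and finally measure distortion against the number of members. Appendix A contains all proofs.

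**Theorem 1 (Square-root law).** *Let $R\ge8$. Every support system with cap $R$ has a coverage readout of distortion $O(\sqrt{R/\log R})$. Some system with $R$ resources and rank $R$ forces distortion $\Omega(\sqrt{R/\log R})$ on every coverage readout.*

The upper bound lets members spread their mass over tuples of resources. The lower bound compares three kinds of candidates: single members, sets of full rank, and product sets that touch few resources. Every feature that often meets the full-rank sets must also meet one of the other two kinds often. The optimal order is below $\sqrt R$, so learned features do improve on oblivious assignment, by a factor of order $\sqrt{\log R}$ in the worst case.

**Proposition 2 (Collapse of depth).** *Let $\Lambda=1+\lfloor\log_2n\rfloor$. For every concave network $g$ on $n$ members, there is a coverage readout $h$ with $g/\Lambda\le h\le2\Lambda g$.*

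A concave network computes a maximum flow in a tree. We regroup its constraints into $\Lambda$ levels and replace each hard cap by a smooth one. The system in Theorem 1 has so many members that the resulting loss would erase its lower bound. The next theorem uses a much smaller system.

**Theorem 3 (Lower bound at every depth and width).** *For every $\varepsilon>0$ there is a constant $K$ with the following property. For infinitely many $R$, some system with $R$ resources, rank $R$, and $R^K$ members forces distortion at least $R^{1/2-\varepsilon}$ on every concave network.*

Together with Theorem 1, this identifies $1/2$ as the optimal exponent for concave networks. The target has a polynomial-size description and can be evaluated in polynomial time, while the network may have any size.

**Theorem 4 (Fourth-root assignment).** *Every support system with $n$ members has an assignment readout satisfying*

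$$\frac{\nu(U)}{9n^{1/4}}\le g_p(U)\le\nu(U)\qquad\text{for every }U\subseteq V. \tag{5}$$

*Consequently, coverage achieves distortion $18n^{1/4}$ for every capped matching rank. The same holds for the value of a maximum-weight matching with nonnegative incidence weights.*

For a given distribution of candidates, the rule is simple. Each member samples from the distribution of partners that it receives in their matchings. An entropy inequality bounds the congestion that this rule creates. The minimax theorem then gives one rule for all candidates.

**Proposition 5 (Explicit exponents).** *For infinitely many $n$, some system with $n$ members forces distortion at least $n^{1/105}$ on every concave network. For infinitely many $n$, some system with $n$ members and at most $n$ resources forces distortion at least $n^{0.114}$ on every assignment readout for $\nu$.*

The first system is a tensor power of the six-peer family $(123,145,246,356)$, which Anonymous (2027) uses to study pair deletions.

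## 5 COMPARISONS

Table 1 compares the results with the earlier bounds known to us.

Table 1: Worst-case distortion for matching ranks.

| Readout and parameter | Earlier bounds | This paper |
|---|---|---|
| Coverage, rank $R$ | constant to $O(\sqrt R)$ | $\Theta(\sqrt{R/\log R})$ |
| Concave network, rank $R$ | $O(\sqrt R)$; no growing lower bound | optimal exponent $1/2$ |
| Coverage or concave network, $n$ members | $O(\sqrt n)$; no growing lower bound | $n^{1/105}$ to $O(n^{1/4})$ |
| Assignment, $n$ members | about $n^{0.103}$ to $O(\sqrt n)$ | $n^{0.114}$ to $9n^{1/4}$ |

The optimal exponents in $n$ remain open. Theorem 4 proves existence and does not give a polynomial-time construction valid for all candidates. The lower bounds do not cover signed weights or attention between candidate members. They are worst-case statements and make no claim about accuracy on a particular dataset.

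## 6 CONCLUSION

Learned coverage cannot replace matching. Its optimal error on ranks capped at $R$ has order $\sqrt{R/\log R}$, and concave networks of any size have the same exponent. Matching ranks are nevertheless polynomially closer to coverage than general submodular functions are. On $n$ members, one fixed randomized assignment recovers all of them within $O(n^{1/4})$.

## A PROOFS AND CONSTRUCTIONS

### A.1 Smooth caps

For $c>0$, put $\psi_c(x)=cx/(c+x)$. Then

$$\tfrac12\min\{c,x\}\le\psi_c(x)\le\min\{c,x\}. \tag{6}$$

If $g$ is a coverage readout, so is $\psi_c\circ g$. To prove this, select each set $T$ in Eq. (3) independently with probability $1-\exp(-\lambda_T)$. The union of the selected sets meets $U$ with probability $1-\exp(-g(U))$, so this function is a coverage readout. Coverage readouts form a closed convex cone, and

$$\psi_c(x)=c\int_0^\infty\big(1-\exp(-\theta x/c)\big)\exp(-\theta)\,d\theta.$$

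### A.2 The upper bound in Theorem 1

Define $\gamma>1$ by $\gamma^2\ln\gamma=R$, so $\gamma=\Theta(\sqrt{R/\log R})$. Put $R_0=R/\gamma=\gamma\ln\gamma$. Ignore isolated members, write $d_u=|N(u)|$, and call $u$ *large* if $d_u\ge R_0$.

Every other member sets $s_u=\lceil d_u/\gamma\rceil$ and spreads one unit of mass uniformly over the ordered tuples in $N(u)^{s_u}$. A tuple of length $s$ has capacity $c_s$, where

$$c_1=1,\qquad c_s=s\big((s-1)\gamma\big)^{-s}\quad(s\ge2).$$

Since $d_u>(s_u-1)\gamma$, one member places at most $c_s/s$ on a tuple of length $s$. Let $\ell_U(W)$ be the total mass that $U$ places on a tuple $W$, and define

$$g(U)=\min\Big\{R_0,\ |\{u\in U:u\text{ large}\}|+\sum_W\min\{c_{|W|},\ell_U(W)\}\Big\}.$$

**Lower estimate.** Match $f(U)$ members of $U$. For each matched member that is not large, retain only its mass on tuples containing its partner. The retained mass is

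$$1-(1-1/d_u)^{s_u}\ge1-\exp(-1/\gamma)\ge1/(2\gamma).$$

A tuple of length $s$ contains at most $s$ partners, so the retained mass respects every capacity. Thus $g(U)\ge\min\{R_0,f(U)/(2\gamma)\}=f(U)/(2\gamma)$.

**Upper estimate.** If $\nu(U)\ge R_0$, then $g(U)\le R_0\le f(U)$. Otherwise, König's theorem gives $U_0\subseteq U$ and a resource set $Q$ with $N(U\setminus U_0)\subseteq Q$ and $|U_0|+|Q|=\nu(U)<R_0$. No member of $U\setminus U_0$ is large, and these members use only tuples from $Q$. Hence $g(U)\le|U_0|+\sum_{s\ge1}c_s|Q|^s$. Moreover,

$$\sum_{s\ge2}c_s|Q|^s=|Q|\sum_{j\ge1}\frac{j+1}{j\gamma}\Big(\frac{|Q|}{j\gamma}\Big)^j\le\frac{2|Q|}{\gamma}\sum_{j\ge1}\frac{(\ln\gamma)^j}{j!}\le2|Q|.$$

Therefore $g\le3f$.

Replace both layers of minima in $g$ by smooth caps. By Appendix A.1, the result is a coverage readout between $g/4$ and $g$. Dividing it by three gives distortion $24\gamma$. □

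### A.3 A hitting inequality and the lower bound in Theorem 1

Let $\mathcal C$ be a family of $D$ subsets of $[d]$, each of size $L$. The members are the words $x\in[m]^d$, and the resources are the $R=m^L$ words in $[m]^L$. Set

$$N(x)=\{x|_c:c\in\mathcal C\},$$

where $x|_c$ lists the entries indexed by $c$ in order. We use two random candidates.

- A *$c$-fiber* is obtained by fixing all coordinates outside $c$. It has rank $R$, through the matching $x\mapsto x|_c$. Let $B$ be a uniform $c$-fiber for a uniform $c\in\mathcal C$.
- For each coordinate, fill $\ell$ slots with independent uniform values from $[m]$. Let the *box* $A$ be the product of these lists. Then $\nu(A)\le|N(A)|\le D\ell^L$.

Let $J\subseteq[d]$ contain each coordinate independently with probability $1/\ell$. For a fixed integer $t\ge0$, call $c$ *blocked* if $|c\cap J|>t$.

**Lemma 6 (Hitting inequality).** *Suppose that, for every $\mathcal C'\subseteq\mathcal C$ with $|\mathcal C'|\ge s$,*

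$$\Pr[\text{more than }\tfrac34|\mathcal C'|\text{ sets of }\mathcal C'\text{ are blocked}]\le1/R. \tag{7}$$

*Let $X$ be a uniform member. Then every $T\subseteq[m]^d$ satisfies*

$$\Pr[B\cap T\ne\varnothing]\le\frac{sR}{D}\Pr[X\in T]+5m^t\Pr[A\cap T\ne\varnothing]. \tag{8}$$

*Proof.* For each $c$, form $T_c\subseteq T$ by choosing one point of $T$ from every $c$-fiber that meets $T$. Put $\sigma(x)=|\{c:x\in T_c\}|$ and $\phi=\sigma\mathbf 1[\sigma\ge s]$. Counting fibers gives

$$\Pr[B\cap T\ne\varnothing]=\frac RD\,\mathbb E\sigma(X)\le\frac{sR}{D}\Pr[X\in T]+\frac RD\,\mathbb E\phi(X). \tag{9}$$

Now draw $X$ and $Y$ from $A$ by choosing slots independently and uniformly in every coordinate. The coordinates at which they choose the same slot form a set distributed as $J$. The word $X$ is uniform and independent of $J$. Given $(Y,J)$, it agrees with $Y$ on $J$ and is uniform elsewhere.

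Let $\mathcal F$ be the event that $\sigma(X)\ge s$ and more than three quarters of $\{c:X\in T_c\}$ are blocked. Condition on $X$, apply Eq. (7), and use $\phi(Y)\le D$ to obtain

$$\mathbb E[\phi(X)\phi(Y)\mathbf 1_{\mathcal F}]\le\frac DR\,\mathbb E\phi(X).$$

Outside $\mathcal F$, we have $\phi(X)\le4\sum_{c\text{ unblocked}}\mathbf 1[X\in T_c]$. Fix $(Y,J)$ and an unblocked $c$, and condition further on the entries of $X$ outside $c$. Then $X$ is uniform on at least $m^{L-t}$ points of one $c$-fiber. At most one of these lies in $T_c$. Hence $\Pr[X\in T_c\mid Y,J]\le m^t/R$. Adding the two contributions gives

$$\mathbb E[\phi(X)\phi(Y)]\le5m^t\frac DR\,\mathbb E\phi(X).$$

Let $Z=\mathbb E[\phi(X)\mid A]$. It vanishes when $A$ misses $T$, and $\mathbb EZ^2=\mathbb E[\phi(X)\phi(Y)]$. If $\mathbb EZ>0$, Cauchy–Schwarz gives

$$\Pr[A\cap T\ne\varnothing]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{R\,\mathbb E\phi(X)}{5m^tD}.$$

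The resulting bound is trivial if $\mathbb EZ=0$. Substitution in Eq. (9) proves the lemma. □

Let a coverage readout $g$ have distortion $\gamma$. Multiply Eq. (8) by $\lambda_T$ and sum over $T$. Since $g(B)\ge R/\gamma$, $g(\{X\})\le1$, and $g(A)\le D\ell^L$, we get

$$\frac R\gamma\le\frac{sR}{D}+5m^tD\ell^L. \tag{10}$$

For Theorem 1, take $L=1$, $m=R$, $\ell=2$, $t=0$, and $d=D$, and let $\mathcal C$ consist of all singletons. Its sets are blocked independently with probability $1/2$. Hoeffding's inequality bounds the probability in Eq. (7) by $\exp(-s/8)$, so $s=\lceil8\ln R\rceil$ suffices. With $D=\lceil\sqrt{sR}\rceil$, Eq. (10) gives $R/\gamma=O(\sqrt{R\log R})$. □

### A.4 Proof of Proposition 2

**Tree form.** Each activation is evaluated at finitely many points. Its piecewise linear interpolation on these points and zero is a nonnegative combination of maps $x\mapsto\min\{c,x\}$. Unfold the network and move all multipliers toward the inputs.

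This gives a rooted tree with capacities $c_z>0$ and leaves labeled by members. A leaf $z$ labeled $u$ has value $c_z\mathbf 1[u\in U]$. An internal node takes the minimum of its capacity and the sum of its children's values. A sufficiently large root capacity represents the final sum. By induction, $g(U)$ is the maximum flow to the root from leaves labeled in $U$.

**Normalization.** Fix a member $u$ and a maximum flow for $\{u\}$. Lower the capacity of each leaf labeled $u$ to its flow, and delete leaves of capacity zero.

This leaves $g$ unchanged. That is clear when $u\notin U$. Every leaf labeled $u$ has a saturated node on its path to the root, possibly itself. When $u\in U$, each topmost saturated node has value equal to its capacity both before and after the change. Nothing outside the subtrees of these nodes is altered.

Perform this operation for each member in turn. Define the *weight* of a set of leaves to be its total capacity. The leaf capacities of any one member now form a feasible flow. Thus the leaves below any node $z$ have weight at most $nc_z$.

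**Regrouping.** We build a laminar family of groups of leaves. Each group has a level $j$ and a capacity, and its weight is at least $2^j$ times its capacity. Initially each leaf is a group of level zero with its own capacity.

Process the internal nodes from the bottom up. At $z$, let $W_{<j}$ be the total weight of the currently maximal groups below $z$ whose levels are less than $j$. Choose the largest $j\ge1$ with $W_{<j}\ge2^jc_z$. Place those groups inside a new group of level $j$ and capacity $c_z$. If there is no such $j$, set $j=0$ and create no group. Normalization ensures that all levels are at most $\Lambda-1$.

For each $i\ge j$, maximality gives $W_{<i+1}<2^{i+1}c_z$. The previously maximal groups of level $i$ therefore have total capacity less than $2c_z$. After the step, the leaves below $z$ are thus partitioned into groups of total capacity at most $2\Lambda c_z$.

Let $g'(U)$ be the maximum flow subject only to the group capacities. Each group constraint follows from an original constraint. Conversely, a flow obeying the group constraints becomes feasible in the original tree after division by $2\Lambda$. Hence $g\le g'\le2\Lambda g$.

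**Smoothing.** Levels increase strictly along the group forest, so its height is at most $\Lambda$, counting leaves as height one. Replace each internal minimum in the recursion for $g'$ by a smooth cap. The result is a coverage readout $h\le g'$. For $i\ge2$ and $x>0$,

$$\psi_c\Big(\frac{x}{i-1}\Big)=\frac1{1/c+(i-1)/x}\ge\frac{\min\{c,x\}}{i}.$$

By induction, a node of height $i$ loses a factor of at most $i$. Thus $g/\Lambda\le g'/\Lambda\le h\le g'\le2\Lambda g$. □

In particular, a concave network of distortion $\gamma$ yields the coverage readout $h/(2\Lambda)$, of distortion $2\Lambda^2\gamma$.

### A.5 Proof of Theorem 3

Choose an integer $q>2/\varepsilon$ and define the constants

$$\ell=2^{4q},\qquad m=\ell^q,\qquad r=8q^2,\qquad s=4r,\qquad K=2^{qr(2q^2+1)}.$$

Let $L$ be a positive multiple of $qr$. Put $t=L/q$, $R=m^L=2^{4q^2L}$, and $D=\sqrt R$.

**The family.** Greedily select words in $[K]^L$ that pairwise agree in at most $t/r$ positions. Each selection excludes at most $2^LK^{L-t/r}$ words. We can therefore select $K^{t/r}2^{-L}=D$ words. Their graphs form a family $\mathcal C$ of $L$-subsets of $[L]\times[K]$, with pairwise intersections of size at most $t/r$. Use it in Appendix A.3 with $d=LK$. The system has $m^{LK}=R^K$ members.

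**Blocking.** If $r$ distinct sets of $\mathcal C$ are all blocked, then $J$ contains at least

$$rt-\binom r2\frac tr\ge\frac{rt}2$$

points of their union. The union has at most $rL$ points. This event therefore has probability at most

$$2^{rL}\ell^{-rt/2}=2^{-rL}=R^{-2}.$$

Let $|\mathcal C'|\ge4r$. Whenever more than three quarters of $\mathcal C'$ are blocked, a uniform $r$-subfamily is entirely blocked with probability at least $2^{-r}$. The probability in Eq. (7) is thus at most $2^rR^{-2}\le1/R$.

**Distortion.** We have $m^t=\ell^L=R^{1/q}$. By Eq. (10), every coverage readout has distortion at least

$$\frac{R}{4r\sqrt R+5R^{1/2+2/q}}\ge\frac{R^{1/2-2/q}}{4r+5}.$$

Proposition 2 transfers this bound to concave networks with a loss of at most $2(1+K\log_2R)^2$. Since $2/q<\varepsilon$, the result exceeds $R^{1/2-\varepsilon}$ for all sufficiently large $L$. □

### A.6 Proof of Theorem 4

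We may assume that $\nu(V)>0$ and that $|N(u)|\le n$ for every $u$. Indeed, trimming larger neighborhoods to size $n$ preserves all matchable sets, because trimmed members can be matched greedily after the others.

Write $\ell_U(e)=\sum_{u\in U}p_u(e)$ and $\bar g_p(U)=\sum_e\min\{1,\ell_U(e)\}$. Equation (2) gives

$$g_p(U)\ge\sum_e\big(1-\exp(-\ell_U(e))\big)\ge\big(1-\exp(-1)\big)\bar g_p(U). \tag{11}$$

By monotonicity, it suffices to bound $\bar g_p(B)/|B|$ on nonempty matchable sets $B$. This ratio is continuous and concave in $p$. By the minimax theorem, we may fix a distribution of such sets and choose $p$ afterward.

**The assignment.** Fix a matching $M_B$ for each $B$. Draw $B$, draw $X$ uniformly from $B$, and put $Y=M_B(X)$. Let $p_u$ be the law of $Y$ given $X=u$, with an arbitrary choice when that event has probability zero. We bound

$$\eta=\mathbb E\big[\bar g_p(B)/|B|\big]$$

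from below.

**An entropy inequality.** Given $X$, draw $B'$ from the conditional law of $B$ and $Y'$ from $p_X$. Make these draws independently of each other and of $(B,Y)$. The pairs $(B,Y')$, $(B',Y')$, and $(B',Y)$ then have the same law. Using Shannon entropy $\mathrm H$ with natural logarithms, put

$$h=\mathbb E\ln|B|=\mathrm H(X\mid B)=\mathrm H(Y\mid B),\qquad t=\mathrm H(Y'\mid B),\qquad b=\mathrm H(Y\mid X).$$

Conditional independence gives

$$\begin{aligned}\mathrm H(B,Y,B',Y')&\ge\mathrm H(B,Y)+\mathrm H(B',Y'\mid B,Y,X)\\&=\mathrm H(B)+h+\mathrm H(B\mid X)+b\\&=2\mathrm H(B)+2h+b-\mathrm H(X).\end{aligned}$$

The chain rule in the order $B,Y',B',Y$ gives

$$\begin{aligned}\mathrm H(B,Y,B',Y')&\le\mathrm H(B)+\mathrm H(Y'\mid B)+\mathrm H(B'\mid Y')+\mathrm H(Y\mid B')\\&=2\mathrm H(B)+3t-\mathrm H(Y).\end{aligned}$$

Since $\mathrm H(Y)\ge h$ and $\mathrm H(X)\le\ln n$, we conclude that

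$$3(h-t)+b\le\ln n. \tag{12}$$

**Two estimates for the loss.** The resources $M_B(u)$ are distinct, so $\bar g_p(B)\ge\sum_{u\in B}p_u(M_B(u))$. Hence $\eta\ge\mathbb E\,p_X(Y)$, and Jensen's inequality gives

$$\ln(1/\eta)\le b. \tag{13}$$

Next let $\xi=\ell_B(Y')$. Since $\Pr[Y'=e\mid B]=\ell_B(e)/|B|$, we have

$$\eta=\mathbb E\min\{1,1/\xi\},\qquad\mathbb E\ln\xi=h-t.$$

Jensen's inequality now gives $\ln(1/\eta)\le h-t+\Delta$, where $\Delta=\mathbb E\max\{0,-\ln\xi\}$.

To bound $\Delta$, note that $\Pr[\xi\le1]\le\eta$. Also $\xi\ge p_X(Y')$, and each $p_u$ has at most $n$ atoms, so $\Pr[\xi\le\theta]\le n\theta$. Therefore

$$\Delta\le\int_0^\infty\min\{\eta,n\exp(-z)\}\,dz=\eta\big(1+\ln(n/\eta)\big).$$

If $\eta\le n^{-1/4}$, then $\Delta\le\eta(1+5\ln(1/\eta))\le5\exp(-4/5)<9/4$. Equations (12) and (13) then give $4\ln(1/\eta)\le\ln n+27/4$. Thus $\eta\ge\exp(-27/16)\,n^{-1/4}$ in every case. Since $\exp(27/16)/(1-\exp(-1))<9$, Eq. (11) proves Eq. (5).

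**Caps and weights.** By Eq. (6), $\psi_R\circ g_p$ has distortion $18n^{1/4}$ for the capped rank.

For weights we use a standard threshold reduction (cf. Crouch & Stubbs, 2014). Let $F(U)$ be the maximum matching weight. Let $\nu_\theta$ be the matching rank using incidences of weight greater than $\theta$, and put $G=\int_0^\infty\nu_\theta\,d\theta$. An optimal matching shows that $F\le G$. The greedy matching in decreasing weight order restricts to a maximal matching at every threshold, so $G\le2F$. Apply Eq. (5) to each of the finitely many distinct ranks $\nu_\theta$, integrate, and divide by two. □

### A.7 Proof of Proposition 5

**Concave networks.** Take the six edges of $K_4$ as members and its four vertices as resources. Let $B$ be the complement of a uniformly chosen pair of adjacent edges. It is a triangle with a pendant edge, so it is matchable. Let the measure $\mu$ give mass $1/12$ to each single edge, $1/6$ to each triangle, and $1/4$ to the full edge set. For every $T$,

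$$\Pr[B\cap T\ne\varnothing]\le\mu\{A:A\cap T\ne\varnothing\}. \tag{14}$$

Both sides equal $2/3$ for one edge and $11/12$ for two adjacent edges. For two disjoint edges, the right side is $13/12$. Three or more edges meet at least three triangles, so the right side is then at least one.

Take the $d$-fold product system with coordinatewise incidence. It has $n=6^d$ members and $4^d$ resources, and a product of independent copies of $B$ has rank $4^d$. Equation (14) extends to product sets and $\mu^{\otimes d}$ by replacing one factor at a time. Indeed, with all other factors fixed, a product meets $T$ exactly when the remaining factor meets a fixed set.

We have $\nu(A)\le\sqrt{|A|\,|N(A)|}$, and this bound is multiplicative over products. A coverage readout of distortion $\gamma$ therefore satisfies

$$\frac{4^d}{\gamma}\le\Big(\frac{\sqrt2}{2}+2+\frac{\sqrt{24}}4\Big)^d<3.932^d.$$

Since $\log_6(4/3.932)>1/105$, Proposition 2 proves the first claim for large $d$.

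**Assignment readouts.** Let $d$ be even and $V=\{0,1\}^d$. Put $\beta=(1+2^{-1/2})/2$ and $D=\lceil\beta^{-d/2}\rceil$. Draw independent uniform subsets $c_1,\dots,c_D\subseteq[d]$ of size $d/2$. Member $x$ has the resources $(i,x|_{c_i})$ for $i\in[D]$. There are $D2^{d/2}\le n$ resources. For $i\ne j$,

$$\mathbb E\,2^{-|c_i\setminus c_j|}=\binom d{d/2}^{-1}\sum_k\binom{d/2}k^22^{-k}\le\frac{d+1}{2^d}\Big(\sum_k\binom{d/2}k2^{-k/2}\Big)^2=(d+1)\beta^d.$$

Fix a family whose average over ordered pairs obeys this bound.

A $c_i$-fiber $B$ has rank $2^{d/2}$ and touches $2^{|c_i\cap c_j|}$ resources of type $j$. Every assignment readout therefore satisfies

$$g_p(B)\le\sum_{x\in B}p_x(i,x|_{c_i})+\sum_{j\ne i}2^{|c_i\cap c_j|}.$$

Averaging over $i$ and its fibers gives

$$\mathbb E\,\frac{g_p(B)}{\nu(B)}\le\frac1D+(D-1)(d+1)\beta^d\le(d+2)\beta^{d/2}.$$

Finally, $n=2^d$ and $-\tfrac12\log_2\beta>0.1142$, which proves the second claim for large $d$. □
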